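# Nonlinear Shrinkage with Non-Investable Assets: Shrink First, Select Later

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ledoit and Wolf (2014) derive a nonlinear shrinkage estimator that is asymptotically optimal for portfolio selection, and test it on $N$ stocks drawn at random from a market of $M$ stocks. We determine how much can be gained from the returns on the other $M-N$ stocks. We assume i.i.d. normal returns, a well-conditioned covariance matrix with delocalized eigenvectors, an independent rotation-invariant signal, and $N<M$ both proportional to the sample size $T$. In this setting, shrinking the covariance matrix of the whole market and then extracting the investable block is asymptotically minimax among all portfolio rules. It strictly improves on every rule that uses only the investable returns, in the minimax sense, unless the market's optimal shrinkage function is linear. In particular, whenever nonlinear shrinkage beats linear shrinkage, it can itself be beaten. If $N/T\to c<1$, the supremum over population spectra of the improvement factor in variance is exactly $1/(1-c)$.

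KEY WORDS: Free compression, Markowitz portfolio selection, minimax lower bound, nonlinear shrinkage.

JEL CLASSIFICATION NOS: C13, G11.

## 1 Introduction

A Markowitz investor usually observes more assets than she may trade. The backtests of Ledoit and Wolf (2014) are an example: each month, $N$ stocks are drawn at random from the 500 largest, and the covariance matrix is estimated from those $N$ alone. Their estimator minimizes the limiting out-of-sample variance in a class of estimators that retain the sample eigenvectors. They retain these eigenvectors because no way to improve on them without prior beliefs was apparent.

The discarded stocks provide such a way. One can shrink the sample covariance matrix of the whole market and then extract the investable block. The result is still equivariant under rotations of the investable assets, but its eigenvectors are new. It is not obvious that this helps, since it raises the ratio of dimension to sample size and adds no dates.

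Our first contribution is a lower bound for all portfolio rules, together with a proof that this estimator attains it. We also show that the optimum of Ledoit and Wolf is the corresponding bound for rules that see only the investable returns. Our second contribution is to compare the two bounds. They coincide if and only if the market's optimal shrinkage function is linear. The gain from the non-investable assets is at least a constant times $(M-N)/N$ times the gain of nonlinear over linear shrinkage. Our third contribution is the exact limit of the improvement when $N/T\to c<1$. In some markets, ordinary nonlinear shrinkage is almost as bad as the sample covariance matrix, while the market estimator is almost as good as the true one.

These results are asymptotic. They require normal returns, a randomly drawn universe, a rotation-invariant signal, and delocalized population eigenvectors. The last condition holds for all but a vanishing fraction of orientations. We report no backtests.

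Other assets are known to help when they have longer histories (Stambaugh, 1997) or reveal pervasive factors (Connor and Korajczyk, 1986). Neither mechanism is present here, nor is the nonstationarity behind the critique of Bongiorno and Challet (2021). The closest precedent is Benaych-Georges et al. (2019), who use an off-diagonal block of a jointly shrunk matrix as a numerical benchmark for cross-covariance estimation. Recent work refines nonlinear shrinkage through convergence rates (Lin and Pan, 2024), higher-order estimators (Bodnar et al., 2026), and hierarchical priors (Yekutieli et al., 2026). Applied to the investable returns, all these methods are subject to the larger of our two bounds.

The proofs use the Bayesian reading of rotation equivariance (Bun et al., 2017). Our comparison of the two bounds is analogous to the monotonicity of free Fisher information under compression and its equality case (Shlyakhtenko and Tao, 2022). We also need a random subset of coordinates to be asymptotically free from a deterministic matrix. Anderson and Farrell (2014) and Kunisky (2023) prove such results for entries of size about $M^{-1/2}$; our Lemma A.1 requires no rate.

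Section 2 defines the loss and the estimators. Section 3 gives the limits and the lower bounds. Section 4 measures the improvement, and Section 5 concludes. The proofs are in the Appendix.

## 2 Loss Function and Estimators

### 2.1 Out-of-Sample Variance

The market has $M$ assets with covariance matrix $\Sigma$. The investor observes a $T\times M$ matrix of returns $Y$ and may trade a subset $A$ of $N$ assets. We write $Y_A$ for the corresponding columns, $\Sigma_A$ for the corresponding principal submatrix, and $S:=Y'Y/T$. The return predictive signal is a unit vector $m\in\mathbb R^N$.

**Definition 2.1.** *A rule is a measurable function $w(Y,A,m)\in\mathbb R^N$ with $w'm=1$. It is local if it depends only on $(Y_A,A,m)$. Its risk is*
$$R(w,\Sigma):=\mathbb E[w'\Sigma_Aw].$$

An estimator $\widehat C$ of $\Sigma_A$ gives the plug-in rule $w=\widehat C^{-1}m/(m'\widehat C^{-1}m)$. For this rule, $w'\Sigma_Aw$ is the loss in Definition 2.1 of Ledoit and Wolf (2014).

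### 2.2 Two Orders of Operation

We implement nonlinear shrinkage by sample splitting, following Abadir et al. (2014) and Lam (2016). Let $t:=\lceil\sqrt T\rceil$. Let $S_1$ and $S_2$ be the sample covariance matrices of the first $T-t$ and the last $t$ rows. Define
$$\mathrm{NS}(Y):=\sum_{\Pi}\frac{\operatorname{Tr}(\Pi S_2)}{\operatorname{Tr}\Pi}\,\Pi ,$$
where $\Pi$ runs over the projections onto the eigenspaces of $S_1$. The *local estimator* is $\mathrm{NS}(Y_A)$, and the *market estimator* is $\mathrm{NS}(Y)_A$. Neither involves unknown quantities.

## 3 Large-Dimensional Limits and Lower Bounds

Dependence on $T$ is suppressed throughout.

**Assumption 3.1 (Dimensions).** *As $T\to\infty$, $M/T\to\gamma\in(0,\infty)$ and $N/M\to\alpha\in(0,1)$. We put $c:=\alpha\gamma$.*

**Assumption 3.2 (Returns).** *The rows of $Y$ are i.i.d. $\mathcal N(0,\Sigma)$. The eigenvalues of the nonrandom matrix $\Sigma$ lie in a fixed interval $[\underline h,\bar h]\subset(0,\infty)$, and their empirical distribution converges weakly to a law $H$.*

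**Assumption 3.3 (Delocalization).** *For every integer $n\ge1$,*
$$\frac1M\sum_{i,j=1}^M\Big((\Sigma^n)_{ij}-\mathbb 1_{\{i=j\}}\int\tau^n\,dH(\tau)\Big)^4\longrightarrow0 .$$

This says that individual assets and pairs of assets play no special role. It excludes, for example, a diagonal matrix with nondegenerate $H$. For any given eigenvalues, it holds along sets of orientations whose Haar probability tends to one (Section A.4).

**Assumption 3.4 (Universe and Signal).** *The set $A$ is uniform among subsets of size $N$, the vector $m$ is uniform on the unit sphere, and $A$, $m$, $Y$ are independent.*

Let $F$ be the limiting distribution of the eigenvalues $\lambda_i$ of $S$, and let $u_i$ be the eigenvectors. The oracle shrinkage function $d^*$ is the density, with respect to $F$, of the limit of $M^{-1}\sum_i(u_i'\Sigma u_i)\delta_{\lambda_i}$ (Ledoit and Péché, 2011). Write $D(H,\gamma)$ for the law of $d^*(\lambda)$ when $\lambda\sim F$.

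Let $H_\alpha$ be the limiting spectral distribution of $\Sigma_A$, which exists by Lemma A.1. For a law $\nu$ with compact support in $(0,\infty)$, let $\operatorname{hm}_\alpha(\nu)$ be the unique $y>0$ such that
$$\int\frac{\tau}{\alpha\tau+(1-\alpha)y}\,d\nu(\tau)=1. \tag{3.1}$$
Let $\operatorname{hm}(\nu)$ be the ordinary harmonic mean. Define
$$L_{\rm pop}:=\operatorname{hm}_\alpha(H),\qquad L_{\rm mkt}:=\operatorname{hm}_\alpha\big(D(H,\gamma)\big),\qquad L_{\rm loc}:=\operatorname{hm}\big(D(H_\alpha,c)\big).$$
The formula for $L_{\rm loc}$ is the optimal limiting loss of Ledoit and Wolf (2014, Theorems 3.1 and 4.1), evaluated for the investable universe.

**Theorem 3.1.**

*(a) Under Assumptions 3.1–3.4, the risks of the plug-in rules based on $\Sigma_A$, $\mathrm{NS}(Y)_A$ and $\mathrm{NS}(Y_A)$ converge to $L_{\rm pop}$, $L_{\rm mkt}$ and $L_{\rm loc}$, respectively.*

*(b) Let Assumptions 3.1 and 3.4 hold, and fix eigenvalues as in Assumption 3.2. For every sequence of rules, there are matrices $\Sigma$ with these eigenvalues that satisfy Assumption 3.3 and for which, with normal returns,*
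$$\liminf_{T\to\infty}R(w,\Sigma)\ge L_{\rm mkt}.$$
*If the rules are local, the same holds with $L_{\rm loc}$ in place of $L_{\rm mkt}$.*

The rules in part (b) need not be equivariant or of plug-in form, and they may use the population eigenvalues.

## 4 The Value of Non-Investable Assets

### 4.1 When Is Local Shrinkage Optimal?

Let $\mu$ and $v$ be the mean and variance of $H$. The limiting linear shrinkage function of Ledoit and Wolf (2004) is
$$\ell(x):=\mu+k(x-\mu),\qquad k:=\frac{v}{v+\gamma\mu^2}.$$
It is the same for the investable universe, where $v$ and $\gamma$ are both multiplied by $\alpha$. So for linear shrinkage the order of operations does not matter. Let $L_{\rm lin}$ be the limiting risk of the plug-in rule based on $\ell(S_A)$. Measure the nonlinearity of the market's shrinkage function by
$$\Delta:=\int(d^*-\ell)^2\,dF .$$

**Theorem 4.1.** *Under Assumptions 3.1–3.4, $L_{\rm pop}\le L_{\rm mkt}\le L_{\rm loc}\le L_{\rm lin}$. There is a constant $K>0$, depending only on $(\gamma,\underline h,\bar h)$, such that*
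$$L_{\rm loc}-L_{\rm mkt}\ge K\alpha(1-\alpha)\Delta,\qquad L_{\rm lin}-L_{\rm loc}\le \alpha^2\Delta/K .$$
*Consequently,*
$$L_{\rm loc}-L_{\rm mkt}\ \ge\ K^2\,\frac{1-\alpha}{\alpha}\,(L_{\rm lin}-L_{\rm loc}).$$
*Moreover, $L_{\rm loc}=L_{\rm mkt}$ if and only if $\Delta=0$.*

Thus local nonlinear shrinkage cannot be both minimax and better than linear shrinkage.

**Remark 4.1.** The case $\Delta=0$ is exceptional: it forces the third central moment of $H$ to equal $2v^2/\mu$ (Section A.5). For example, $\Delta>0$ for every nondegenerate $H$ that is symmetric about its mean. ■

### 4.2 Small Universes

**Proposition 4.1.** *Fix $\gamma$ and a nondegenerate $H$ as above. As $\alpha\to0$,*
$$\frac{L_{\rm lin}-L_{\rm loc}}{L_{\rm lin}-L_{\rm pop}}\to0,\qquad \frac{L_{\rm lin}-L_{\rm mkt}}{L_{\rm lin}-L_{\rm pop}}\to\frac{\Delta}{(1-k)v}.$$

The last ratio is the proportion by which nonlinear shrinkage reduces the squared Frobenius loss of linear shrinkage in the whole market. A small universe inherits this entire relative gain if one shrinks first, and none of it if one selects first.

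### 4.3 The Largest Possible Improvement

**Theorem 4.2.** *Fix $\alpha\in(0,1)$ and $\gamma>0$ with $c=\alpha\gamma<1$. Then*
$$\sup_H\frac{L_{\rm loc}}{L_{\rm mkt}}=\frac1{1-c},$$
*where $H$ ranges over all laws with compact support in $(0,\infty)$. More precisely, $L_{\rm loc}\le L_{\rm pop}/(1-c)$ for every such $H$, and for every $\delta>0$ some two-point law $H$ satisfies*
$$L_{\rm mkt}\le(1+\delta)L_{\rm pop},\qquad L_{\rm loc}\ge(1-\delta)\frac{L_{\rm pop}}{1-c}.$$

The factor $1/(1-c)$ is the familiar variance inflation of the sample covariance matrix. Any fixed positive fraction of non-investable assets can therefore remove nearly all of it, in a market where local rules can guarantee to remove almost none. The condition numbers in these examples grow as $\delta\to0$.

## 5 Conclusion

For normal returns and a universe drawn at random from a delocalized market, the minimax procedure is to shrink first and select later. Reversing the order is harmless only when linear shrinkage is already optimal.

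We have not determined the largest improvement factor for $c\ge1$. Heterogeneous volatilities, non-normal returns, and the size of the gain on historical data also remain to be studied.

## A Mathematical Proofs

### A.1 Preliminaries

In a tracial $W^*$-probability space $(\mathcal A,\varphi)$, take three free elements:

- $\sigma$, with law $H$;
- $\omega$, with the Marčenko–Pastur law whose $n$th free cumulant is $\gamma^{n-1}$;
- a projection $p$ of trace $\alpha$.

Put $s:=\sigma^{1/2}\omega\sigma^{1/2}$. For $x\in\mathcal A$, regard $x_p:=pxp$ as an element of $p\mathcal Ap$, with trace $\varphi_p:=\varphi/\alpha$. The operator norm is $\|\cdot\|$. The norm $\|\cdot\|_2$ is the $L^2$ norm of the relevant normalized trace, also for matrices. Trace-preserving conditional expectations are written $E[\,\cdot\mid\cdot\,]$. Define
$$d:=E[\sigma\mid s]=d^*(s),\qquad e:=E[\sigma_p\mid s_p].$$
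Both have spectrum in $[\underline h,\bar h]$. Since $p$ is free from $(\sigma,s)$, we have $E[\sigma\mid s,p]=d$. Hence
$$\varphi_p\big((\sigma_p-d_p)x\big)=0\quad\text{for }x\in pW^*(s,p)p,\qquad e=E[d_p\mid s_p]. \tag{A.1}$$

We use two standard facts.

**(F1)** A real white Wishart matrix is asymptotically free from any independent, norm-bounded family with a limiting distribution (Collins and Śniady, 2006). Its norm converges in probability and has bounded moments.

**(F2)** For elements of an algebra free from $p$, compression multiplies joint free cumulants of order $n$ by $\alpha^{n-1}$ (Nica and Speicher, 2006, Lecture 14).

Let $x$ be positive, invertible and free from $p$, with law $\nu$. By (F2), the S-transforms satisfy $\mathcal S_{x_p}(u)=\mathcal S_x(\alpha u)$. The definition of the S-transform gives $\mathcal S_{x_p}(-1+)=\varphi_p(x_p^{-1})$ and shows that $1/\mathcal S_x(-\alpha)$ solves (3.1). Thus
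$$1/\varphi_p(x_p^{-1})=\operatorname{hm}_\alpha(\nu). \tag{A.2}$$

### A.2 Freeness of a Random Universe

**Lemma A.1.** *Let $P$ be the coordinate projection onto $A$. Under Assumptions 3.1–3.4, normalized traces of polynomials in $(\Sigma,S,P)$ converge in probability to the corresponding traces in $(\sigma,s,p)$.*

*Proof.* By (F1), it suffices to prove that $\Sigma$ and $P$ are asymptotically free. We may replace $P$ by $\operatorname{diag}(\xi_l)$ with i.i.d. Bernoulli($\alpha$) entries, because the two can be coupled to differ in $o_P(M)$ places.

Put $Z:=\operatorname{diag}(\xi_l-\alpha)$ and $|Q|_4^4:=\sum_{i,j}Q_{ij}^4$. Let $\Theta_1,\dots,\Theta_n$ be polynomials in $\Sigma$, centered under $H$ and scaled to have norm at most one. Write $Q_{a:b}:=\Theta_aZ\Theta_{a+1}\cdots Z\Theta_b$. We prove by induction on $n$ that
$$\mathbb E|Q_{1:n}|_4^4=o(M). \tag{A.3}$$
The case $n=1$ is Assumption 3.3.

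Let $\nabla_l$ denote the value at $\xi_l=1$ minus the value at $\xi_l=0$. Flipping $\xi_l$ changes $Z$ by $\pm\mathbf e_l\mathbf e_l'$. Expand the product and group the terms by the first and last positions at which this change is inserted. This gives
$$\nabla_lQ_{1:n}=\sum_{1\le a\le b<n}t_{abl}\,Q_{1:a}\,\mathbf e_l\mathbf e_l'\,Q_{b+1:n},\qquad |t_{abl}|\le1 . \tag{A.4}$$

Every real function $X$ of the $\xi_l$ satisfies $\mathbb E(X-\mathbb EX)^4\le C\,\mathbb E\big(\sum_l(\nabla_lX)^2\big)^2$ (Boucheron et al., 2005, Theorem 2). Apply this to each entry of $Q_{1:n}$. With $Q^\circ$ the entrywise square and $\|\cdot\|_F$ the unnormalized Frobenius norm,
$$\mathbb E|Q_{1:n}-\mathbb EQ_{1:n}|_4^4\le C_n\sum_{a\le b}\mathbb E\|Q_{1:a}^\circ Q_{b+1:n}^\circ\|_F^2\le C_n\sum_{a\le b}\mathbb E|Q_{b+1:n}|_4^4=o(M).$$
Here $\|Q_{1:a}^\circ\|\le1$ because its row and column sums are at most one.

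Next, $\mathbb EQ_{1:n}=\Theta_1\mathbb E[ZQ_{2:n}]$, and row $l$ of $\mathbb E[ZQ_{2:n}]$ equals $\alpha(1-\alpha)\mathbb E[\mathbf e_l'\nabla_lQ_{2:n}]$. By (A.4), Cauchy–Schwarz and the induction hypothesis,
$$|\mathbb EQ_{1:n}|_4^4\le\|\mathbb EQ_{1:n}\|_F^2\le C_n\sum_{2\le a<n}\sum_l\mathbb E(Q_{2:a})_{ll}^2=o(M).$$
This proves (A.3).

It follows that $M^{-1}\mathbb E|\operatorname{Tr}(ZQ_{1:n})|\le(M^{-1}\mathbb E|Q_{1:n}|_4^4)^{1/4}\to0$. Centered polynomials in $\operatorname{diag}(\xi_l)$ are multiples of $Z$. By cyclicity of the trace, these limits establish asymptotic freeness. ■

Given $A$, the rows of $Y_A$ are $\mathcal N(0,\Sigma_A)$. So $(\sigma_p,s_p)$ has the joint law that $(\sigma,s)$ would have with parameters $(H_\alpha,c)$. With (A.2), this yields
$$L_{\rm pop}=1/\varphi_p(\sigma_p^{-1}),\qquad L_{\rm mkt}=1/\varphi_p(d_p^{-1}),\qquad L_{\rm loc}=1/\varphi_p(e^{-1}). \tag{A.5}$$

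### A.3 The Posterior Mean

**Lemma A.2.** *Let $M/T\to\gamma$. Give $\Sigma$ eigenvalues as in Assumption 3.2 and Haar-distributed eigenvectors, and let $B:=\mathbb E[\Sigma\mid Y]$. For every real polynomial $q$,*
$$\limsup\mathbb E\|B-q(S)\|_2^2\le\|d-q(s)\|_2^2. \tag{A.6}$$
*The same bound holds for $\mathrm{NS}(Y)$ in place of $B$, for every fixed sequence of orientations.*

*Proof.* Put $\Omega:=\Sigma^{-1}$. The posterior density with respect to Haar measure is proportional to $\exp(-T\operatorname{Tr}(\Omega S)/2)$. Work in an eigenbasis of $S$. Invariance under sign changes gives $B=\operatorname{diag}(b_i)$ and $\mathbb E[\Omega\mid Y]=\operatorname{diag}(a_i)$.

Let $X$ be $\Sigma$ or $\Omega$. Under rotation in the $(i,j)$ plane, $X_{ij}$ has derivative $X_{jj}-X_{ii}$, and the log density has derivative $-T(\lambda_i-\lambda_j)\Omega_{ij}$. Integration by parts gives
$$\mathbb E[X_{jj}-X_{ii}\mid Y]=T(\lambda_i-\lambda_j)\,\mathbb E[X_{ij}\Omega_{ij}\mid Y].$$
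The case $X=\Omega$ shows that $a_i$ is nonincreasing in $\lambda_i$. Combining both cases by Cauchy–Schwarz,
$$(b_i-b_j)^2\le T\,|\lambda_i-\lambda_j|\,|a_i-a_j|\;\mathbb E[\Sigma_{ij}^2\mid Y].$$

Partition the line into intervals $J$ of length $\eta$ whose endpoints are not atoms of $F$. Let $J$ contain $n_J$ sample eigenvalues, and let $\bar b_J$ be the average of the corresponding $b_i$. We have $\sum_j\Sigma_{ij}^2\le\bar h^2$, and the oscillations of $(a_i)$ over the intervals sum to at most $1/\underline h$. Therefore
$$\sum_J\sum_{\lambda_i\in J}(b_i-\bar b_J)^2=\sum_J\frac1{2n_J}\sum_{\lambda_i,\lambda_j\in J}(b_i-b_j)^2\le\frac{T\eta\bar h^2}{2\underline h}.$$
By (F1), $n_J/M\to F(J)$ and $n_J\bar b_J/M\to\int_Jd^*dF$ in $L^1$. Jensen's inequality gives $\limsup\mathbb E\sum_Jn_J\bar b_J^2/M\le\|d\|_2^2$. Letting $\eta\to0$,
$$\limsup\mathbb E\|B\|_2^2\le\|d\|_2^2. \tag{A.7}$$
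Also $M^{-1}\mathbb E\operatorname{Tr}(Bq(S))=M^{-1}\mathbb E\operatorname{Tr}(\Sigma q(S))\to\varphi(dq(s))$. Expanding the square proves (A.6).

Let $\Sigma^\sharp$ be the orthogonal projection of $\Sigma$ onto the span of the eigenprojections of $S_1$. Conditioning on $S_1$ gives $\mathbb E\|\mathrm{NS}(Y)-\Sigma^\sharp\|_2^2\le2\bar h^2/t$. Moreover, $\|\Sigma-\Sigma^\sharp\|_2\le\|\Sigma-q(S_1)\|_2$ for every $q$. Polynomials are dense in $L^2(F)$, so
$$\limsup\mathbb E\|\Sigma-\mathrm{NS}(Y)\|_2^2\le\|\sigma\|_2^2-\|d\|_2^2 .$$
The expectation on the left equals $\|\Sigma\|_2^2-\mathbb E\|B\|_2^2+\mathbb E\|B-\mathrm{NS}(Y)\|_2^2$. By (A.7), its last term tends to zero, so (A.6) holds for $\mathrm{NS}(Y)$. By equivariance, $\mathbb E\|\mathrm{NS}(Y)-q(S)\|_2^2$ is the same for every orientation. ■

Conditioning and passing to subsequences extends the lemma to random eigenvalues in $[\underline h,\bar h]$ whose empirical law converges in probability. In that case $B$ is also conditioned on these eigenvalues. The lemma therefore applies to $Y_A$, with $(e,s_p)$ in place of $(d,s)$.

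### A.4 Proof of Theorem 3.1

**(a)** Let $(\widehat C,x)$ be one of
$$(\Sigma_A,\sigma_p),\qquad(\mathrm{NS}(Y)_A,d_p),\qquad(\mathrm{NS}(Y_A),e),\qquad(\ell(S_A),\ell(s_p)).$$
Given $S_1$, the eigenvalues of NS are averages of variables of the form $(u'\Sigma u)\chi^2_t/t$, of which there are at most $M$. Chi-square tail bounds, or (F1) in the linear case, give two properties. The spectrum of $\widehat C$ lies in a fixed compact subinterval of $(0,\infty)$ with probability tending to one. Its condition number has a bounded fourth moment for large $T$.

By Lemma A.2, $\widehat C$ and $x$ can be approximated arbitrarily well in $\|\cdot\|_2$ by the compression of one self-adjoint polynomial, evaluated at $(\Sigma,S,P)$ and $(\sigma,s,p)$ respectively. On the spectral interval, inversion agrees with a bounded Lipschitz function, and such functions are Lipschitz in $\|\cdot\|_2$ on self-adjoint elements. Lemma A.1 and the Weierstrass theorem then give, in probability,
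$$N^{-1}\operatorname{Tr}\widehat C^{-1}\to\varphi_p(x^{-1}),\qquad N^{-1}\operatorname{Tr}(\widehat C^{-1}\Sigma_A\widehat C^{-1})\to\varphi_p(x^{-1}\sigma_px^{-1}).$$

For a fixed symmetric $X$, the form $m'Xm$ has mean $\operatorname{Tr}X/N$ and variance at most $2\|X\|^2/N$. The loss is at most $\bar h$ times the squared condition number of $\widehat C$, so it is uniformly integrable. The risk thus converges to
$$\varphi_p(x^{-1}\sigma_px^{-1})\big/\varphi_p(x^{-1})^2. \tag{A.8}$$
Equations (A.1) and (A.5) identify the three limits.

**(b)** Draw the eigenvectors of $\Sigma$ from Haar measure. For each $n$, concentration on the sphere, polarization and a union bound show that the largest absolute entry of $\Sigma^n-(\int\tau^ndH)I$ tends to zero in probability. The squared entries sum to $O(M)$. A diagonal argument therefore gives sets $\mathcal O_T$ of orientations, of probability tending to one, such that every selection from them satisfies Assumption 3.3.

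For general rules, let $\mathcal F$ be generated by $(Y,A,m)$. For local rules, let it be generated by $(Y_A,A,m)$ and the eigenvalues of $\Sigma_A$. Note that $\Sigma_A$ is itself rotation invariant. Put $\widehat C:=\mathbb E[\Sigma_A\mid\mathcal F]$ and $\pi:=\mathbb P(\mathcal O_T^c\mid\mathcal F)$. Then
$$\mathbb E[\Sigma_A\mathbb 1_{\mathcal O_T}\mid\mathcal F]\succeq(1-\pi\bar h/\underline h)_+\,\widehat C .$$
Since $w'm=1$ implies $w'\widehat Cw\ge1/(m'\widehat C^{-1}m)$,
$$\mathbb E[R(w,\Sigma)\mathbb 1_{\mathcal O_T}]\ge\mathbb E\frac1{m'\widehat C^{-1}m}-\frac{\bar h^2}{\underline h}\,\mathbb P(\mathcal O_T^c).$$
By Lemma A.2 and the argument of part (a), the right side tends to $L_{\rm mkt}$ in the general case and to $L_{\rm loc}$ in the local case. Choose an orientation in $\mathcal O_T$ whose risk is at least the right side minus $1/T$. ■

### A.5 Proof of Theorem 4.1

Here $C$ and $K$ denote positive constants that depend only on $(\gamma,\underline h,\bar h)$ and may change from line to line.

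Put $a:=s-\mu$. Freeness gives $V:=\varphi(a^2)=v+\gamma\mu^2$ and $\varphi(\sigma a)=v$. So $g:=d-\ell(s)$ is a function of $s$, orthogonal to $1$ and $a$, with $\|g\|_2^2=\Delta$. Define
$$f:=E[g_p\mid s_p]=e-\ell(s_p),\qquad r:=g_p-f=d_p-e .$$
By (F2),
$$\|f\|_2^2+\|r\|_2^2=\alpha\Delta. \tag{A.9}$$

**Step 1: From losses to distances.** Take traces in
$$d_p^{-1}=e^{-1}-e^{-1}re^{-1}+e^{-1}rd_p^{-1}re^{-1}.$$
The middle term has trace zero, so $1/L_{\rm mkt}-1/L_{\rm loc}\ge\|r\|_2^2/\bar h^3$. The same identity for the pair $(\sigma_p,d_p)$ gives $L_{\rm pop}\le L_{\rm mkt}$.

Let $y_0$ and $y_1$ be $e^{-1}$ and $\ell(s_p)^{-1}$, normalized to have trace one. By (A.8), $L_{\rm loc}=\varphi_p(ey_0^2)$ and $L_{\rm lin}=\varphi_p(ey_1^2)$. As $ey_0$ is a scalar, $L_{\rm lin}-L_{\rm loc}=\varphi_p(e(y_1-y_0)^2)$. Both $e$ and $\ell(s_p)$ have spectrum in $[1/C,C]$. Hence
$$L_{\rm loc}-L_{\rm mkt}\ge K\|r\|_2^2,\qquad 0\le L_{\rm lin}-L_{\rm loc}\le C\|f\|_2^2. \tag{A.10}$$

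**Step 2: Compression destroys commutativity.** For centered, orthogonal, self-adjoint $x$ and $y$, the moment–cumulant formula gives
$$\tfrac12\|xy-yx\|_2^2=\kappa_4(x,x,y,y)-\kappa_4(x,y,x,y)+\kappa_2(x,x)\kappa_2(y,y).$$
Since $a$ and $g$ commute, their difference of fourth cumulants equals $-V\Delta$. By (F2),
$$\|a_pg_p-g_pa_p\|_2^2=2\alpha^2(1-\alpha)V\Delta .$$
Since $f$ commutes with $a_p$, the left side is at most $4\|a\|^2\|r\|_2^2$. Using $V\ge\gamma\underline h^2$ and $\|a\|\le\bar h(1+\sqrt\gamma)^2$,
$$\|r\|_2^2\ge K\alpha^2(1-\alpha)\Delta. \tag{A.11}$$

**Step 3: Little nonlinearity is visible locally.** We claim that
$$\|f\|_2^2\le C\alpha^2\Delta. \tag{A.12}$$
By (A.9), only small $\alpha$ needs attention. Define
$$\mathcal R(u):=\sum_{j\ge1}\kappa_{j+1}(a,\dots,a)u^j,\qquad \Psi(u):=\sum_{j\ge2}\kappa_{j+1}(g,a,\dots,a)u^{j+1}.$$
Möbius inversion bounds the coefficients by $(16\|a\|)^{j+1}$ and $16^{j+1}\|a\|^j\sqrt\Delta$. So there is $u_0>0$, depending only on $(\gamma,\underline h,\bar h)$, such that
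$$\operatorname{Re}\mathcal R'(u)\ge V/2,\qquad|\Psi'(u)|\le C\sqrt\Delta\,|u|^2\qquad\text{for }|u|\le u_0 .$$

Let $G(z):=\varphi_p((z-a_p)^{-1})$ and $G_f(z):=\varphi_p(f(z-a_p)^{-1})=\varphi_p(g_p(z-a_p)^{-1})$. For large $|z|$, the moment–cumulant formula and (F2) give
$$z=1/G+\mathcal R(\alpha G),\qquad G_f=\Psi(\alpha G)/\alpha .$$
The second identity uses $\kappa_1(g)=\kappa_2(g,a)=0$. Both extend to the component $U$ of $\{z:\operatorname{Im}z>0,\ |\alpha G(z)|<u_0\}$ that contains large $z$. On $U$, imaginary parts in the first identity give
$$0<\frac{\operatorname{Im}z}{|\operatorname{Im}G|}\le\frac1{|G|^2}-\frac{\alpha V}2,\qquad\text{so}\qquad|\alpha G|^2\le\frac{2\alpha}V .$$
If $2\alpha/V<u_0^2$, then $U$ is closed as well as open in the upper half-plane, and so equals it. The second identity now gives $|\operatorname{Im}G_f|\le C\alpha\sqrt\Delta\,|\operatorname{Im}G|$ throughout the upper half-plane. Stieltjes inversion yields $\|f\|\le C\alpha\sqrt\Delta$, which proves (A.12).

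**Step 4: Conclusion.** For $\alpha$ below a constant, (A.9) and (A.12) give $\|r\|_2^2\ge\alpha\Delta/2$. For larger $\alpha$, use (A.11). In both cases $\|r\|_2^2\ge K\alpha(1-\alpha)\Delta$. With (A.10) and (A.12), this proves the inequalities. If $\Delta=0$, then $d_p=e$, so $L_{\rm mkt}=L_{\rm loc}$. ■

For Remark 4.1, scale so that $\mu=1$, and let $\mu_3$ be the third central moment of $H$. Freeness gives $\varphi((\sigma-1)a^2)=\mu_3+\gamma v$ and $\varphi(a^3)=\mu_3+3\gamma v+\gamma^2$. Hence $\varphi(ga^2)=\gamma(\mu_3-2v^2)/(v+\gamma)$, which must vanish if $\Delta=0$.

### A.6 Proof of Proposition 4.1

If $\nu$ has mean $\mu$, equation (3.1) can be rewritten as
$$\mu-y=\alpha\int\frac{(\tau-y)^2}{y+\alpha(\tau-y)}\,d\nu(\tau).$$
So $\operatorname{hm}_\alpha(\nu)=\mu-\alpha\operatorname{Var}(\nu)/\mu+O(\alpha^2)$. The elements $\sigma$, $d$ and $\ell(s)$ have mean $\mu$ and variances $v$, $kv+\Delta$ and $kv$.

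We have $\varphi_p(f)=0$, $\|f\|_2=O(\alpha)$ and $\|\ell(s_p)-\mu\|_2=O(\sqrt\alpha)$. Therefore
$$\varphi_p(e^{-1})=\varphi_p(\ell(s_p)^{-1})-\varphi_p(f\,\ell(s_p)^{-2})+O(\alpha^2)=\varphi_p(\ell(s_p)^{-1})+O(\alpha^{3/2}).$$
By (A.2) and Theorem 4.1, up to errors $O(\alpha^{3/2})$,
$$L_{\rm pop}=\mu-\frac{\alpha v}\mu,\qquad L_{\rm mkt}=\mu-\frac{\alpha(kv+\Delta)}\mu,\qquad L_{\rm loc}=L_{\rm lin}=\mu-\frac{\alpha kv}\mu .$$
Both limits follow. ■

### A.7 Proof of Theorem 4.2

**Step 1: Bounds on the local loss.** Let $F_\alpha$ be the law of $s_p$, which is absolutely continuous since $c<1$. Let $\mathfrak m(x)$ be the boundary value of its Stieltjes transform, and put $\zeta:=1-c-cx\mathfrak m(x)$. The Marčenko–Pastur equation and the oracle formulas of Ledoit and Péché (2011) state that, for $F_\alpha$-almost every $x$,
$$\mathfrak m=\int\frac{dH_\alpha(\tau)}{\tau\zeta-x},\qquad e(x)=\frac x{|\zeta|^2},\qquad \tilde e(x)=\frac{1-c-2cx\operatorname{Re}\mathfrak m}x .$$
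Here $\tilde e:=E[\sigma_p^{-1}\mid s_p]$, and $e$, $\tilde e$ are viewed as functions of $s_p$. Expanding $|\zeta|^2$,
$$1/e=(1-c)\tilde e+c^2x|\mathfrak m|^2. \tag{A.13}$$

We bound the last term in two ways. Jensen's inequality gives $e\tilde e\ge1$, that is, $|\zeta-1|^2\le c$. Hence $cx|\mathfrak m|\le2$, and the term is at most $4/x$.

Imaginary parts in the Marčenko–Pastur equation give $cx\int\tau|\tau\zeta-x|^{-2}dH_\alpha=1$. By Cauchy–Schwarz, the term is also at most $c\int\tau^{-1}dH_\alpha=c/L_{\rm pop}$.

Integrating (A.13) and using $\int\tilde e\,dF_\alpha=1/L_{\rm pop}$,
$$1-c\ \le\ \frac{L_{\rm pop}}{L_{\rm loc}}\ \le\ 1-c+\int\min\Big\{1,\frac{4L_{\rm pop}}x\Big\}\,dF_\alpha(x). \tag{A.14}$$
Since $L_{\rm mkt}\ge L_{\rm pop}$, the left inequality proves the upper bound on the supremum.

**Step 2: A market that can be learned.** Choose $\alpha<\beta<\min\{1,1/\gamma\}$, which is possible because $c<1$. Let $\sigma=q+\varepsilon(1-q)$, where $q$ is a projection of trace $\beta$.

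As $\varepsilon\to0$, $s\to q\omega q$ in norm. By (F2), the law of $q\omega q$ on the range of $q$ is Marčenko–Pastur with ratio $\beta\gamma<1$. Its lower edge is $x_0=(1-\sqrt{\beta\gamma})^2>0$. For $\psi(x):=\min\{1,x/x_0\}$ we therefore have $\psi(s)\to q$, and
$$\|\sigma-d\|_2\le\|\sigma-\psi(s)\|_2\to0 .$$
The laws of $\sigma$ and $d$ thus both converge to the Bernoulli($\beta$) law. The left side of (3.1) is continuous in $\nu$ and strictly decreasing in $y$, so
$$\lim_{\varepsilon\to0}L_{\rm pop}=\lim_{\varepsilon\to0}L_{\rm mkt}=\frac{\beta-\alpha}{1-\alpha}. \tag{A.15}$$

**Step 3: Local rules cannot learn it.** Realize $q$ in a diffuse algebra free from $p$ and $\omega$, and take a subprojection $q_0\le q$ of trace $\alpha$ in that algebra. Then $\sigma_p\succeq(q_0)_p$. The Marčenko–Pastur law with ratio $c$ has lower edge $(1-\sqrt c)^2$. Hence $F_\alpha$ stochastically dominates the law of $(1-\sqrt c)^2(q_0)_p$.

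This law depends on neither $\beta$ nor $\varepsilon$. It has no atom at zero, because the free projections $p$ and $1-q_0$ have traces summing to one and so intersect trivially. By dominated convergence, the integral in (A.14) tends to zero whenever $L_{\rm pop}\to0$ within this family.

Now let $\varepsilon\to0$ and then $\beta\downarrow\alpha$. Equations (A.14) and (A.15) give $L_{\rm mkt}/L_{\rm pop}\to1$ and $L_{\rm pop}/L_{\rm loc}\to1-c$. ■
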